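# A Sharp Smoothness Threshold for Circatangent Sensitivity Analysis in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** García and Melguizo Padial computed the circatangent derivative of the optimal objective vectors of a convex program with respect to the right-hand side. They fixed a weight and assumed a $C^1$ Lagrange multiplier and a lower semicontinuous, tangentially regular dual solution map. We determine how smooth the multiplier must be for the assumptions on the dual map to become superfluous when the weight varies. For every $m\ge1$ we construct a convex program with two objectives and $m$ linear constraints whose multiplier is $C^{m+1}$ for every weight, while the graph of the circatangent derivative is $\{0\}$ for every weight and every right-hand side in an open orthant. The order $m+1$ is optimal. In any solvable convex program with finitely many objectives and $m$ constraints, and for almost every weight, a $C^{m+1,\alpha}$ multiplier with $\alpha>0$ forces the optimal objective vector to be unique and $C^1$, and both assumptions on the dual map then hold. For right-hand sides in $\ell_2$, there is a counterexample with $C^\infty$ multipliers.

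**Keywords** Convex vector optimization · Sensitivity analysis · Circatangent derivative · Tangential regularity · Lagrange multiplier

**Mathematics Subject Classification** 90C25 · 90C29 · 90C31 · 49J53

## 1 Introduction

In a scalar convex program, the Lagrange multiplier is, up to sign, the derivative of the optimal value with respect to the right-hand side. A smooth multiplier therefore gives a smooth optimal value. We study what remains of this implication when there are several objectives.

Sensitivity analysis of convex vector programs by set-valued derivatives goes back to Tanino [1], and derivatives of Clarke type were used by Chuong and Yao [2]. One line of work fixes a positive weight $T$ and follows the objective vectors that minimize $T$, either through a selection [3] or through the contingent derivative [4]. García and Melguizo Padial [5] obtained a formula for the circatangent derivative of this map. They assume that the scalar multiplier is continuously differentiable, and that the operator-valued dual solution map is lower semicontinuous and tangentially regular. They warn that the circatangent cone can collapse to $\{0\}$, for instance when convexity is lacking, and they end by proposing to let $T$ vary. Related and later work treats differentiable programs [6], multipliers that are convex processes [7], coderivatives [8] and second-order formulas [9].

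Can the assumptions on the dual map be removed, at least for some weights? For one prescribed weight they cannot, as a known lifting construction [10] shows (Example 4.1). However, pathologies of convex programs often disappear under a generic linear perturbation. Minimizers become nondegenerate [11] and, on compact semialgebraic sets, they vary smoothly [12]. Under suitable strong convexity, minimizers are also differentiable at almost every parameter [13]. For nonsmooth data that are not semialgebraic, these results do not control the circatangent cone, which depends on difference quotients at all nearby base points.

We show that the answer depends on the number $m$ of constraints. If the multiplier is $C^{m+1,\alpha}$ for some $\alpha>0$, then the assumptions on the dual map hold automatically for almost every weight. If it is only $C^{m+1}$, then the circatangent cone can be trivial for all weights and all right-hand sides under consideration at once. We know of no earlier result that identifies this threshold.

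Behind both statements is a question on the mixed derivatives of a function that is concave in one variable and smooth in the others. Without concavity, such questions are classical. Mityagin [14] showed that continuous pure second derivatives need not give a continuous mixed derivative. Negative and positive results on the continuity of a partial derivative along almost every slice appear in [15, 16].

Our positive result combines Alexandrov's theorem with an inequality of Gagliardo–Nirenberg type [17]. In the counterexample, the second derivative in the weight is concentrated on a narrow, rapidly moving bump. This follows the principle that irregular paths can have smooth occupation densities [18]. We also borrow the refinement equation of B-splines, the magic-square example of intransitive comparisons (see [19]), Azuma's inequality [20] and covering by random translates [21].

Section 2 fixes the notation and describes the dual solution map. Section 3 contains the results on mixed derivatives, with the central construction in Theorem 3.2. Section 4 returns to convex programs. Theorem 4.1 is the positive result, and Theorem 4.2, our main result, is the counterexample.

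## 2 Notation and Preliminaries

We use the setting of [5] with real-valued scalarizations. Let $X$ be a Banach space and let $Y=\mathbb R^p$ be ordered by $\mathbb R^p_+$. Let $Z$ be $\mathbb R^m$ or $\ell_2$, with canonical basis $e_1,e_2,\dots$, ordered by a closed convex cone $Z_+$ with non-empty interior. Let $D\subset X$ be convex, let $f:D\to Y$ and $g:D\to Z$ be convex, and let $V\subset Z$ be a non-empty open convex set with $0\notin V$. For $b\in V$ consider
$$\operatorname{Min} f(x)\quad\text{s.t.}\quad x\in D,\ g(x)\le b. \tag{1}$$

A *weight* is a vector $T\in(0,\infty)^p$, regarded as a functional on $Y$. For $b\in Z$ put
$$v(T,b):=\inf\{Tf(x):x\in D,\ g(x)\le b\}.$$
This function is concave in $T$, and convex and non-increasing in $b$. A feasible point attaining the infimum is a *$T$-optimal solution*, and $\Upsilon_T(b)$ is the set of the objective vectors of these points.

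Let $\pi$ be the orthogonal projection onto $\operatorname{Ker}T$, and let $\widehat T$ be the restriction of $T$ to $(\operatorname{Ker}T)^\perp$. For $L\in Z^*$ put $\varphi(T,L):=\inf_{x\in D}\{Tf(x)+Lg(x)\}$. A functional $L\ge0$ is a *Lagrange $T$-multiplier* at $b$ if $\varphi(T,L)-L(b)=v(T,b)$.

An operator $G\in\mathfrak L(Z,Y)$ is dual feasible if $TG\ge0$ and $\varphi(T,TG)>-\infty$. Its dual objective is
$$\widehat T^{-1}\varphi(T,TG)-G(b). \tag{2}$$
The set $\Psi_T(b)$ consists of the dual feasible operators that maximize the image of (2) under $T$ and for which (2) belongs to $\Upsilon_T(b)$.

Let $A$ be a subset of a normed space and $a\in A$. The *contingent cone* to $A$ at $a$ consists of the vectors $y$ such that $a+r_iy_i\in A$ for some $r_i\to0^+$ and $y_i\to y$. The *circatangent cone* $C_A(a)$ consists of the vectors $y$ such that, whenever $r_i\to0^+$ and $A\ni a_i\to a$, there are $y_i\to y$ with $a_i+r_iy_i\in A$. The *circatangent derivative* $CF$ of a set-valued map $F$ has as its graph the circatangent cone to $\operatorname{Graph}F$. The map is *tangentially regular* at the points of its graph where the two cones coincide.

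In this notation, the result under study reads as follows.

**Theorem 2.1** ([5, Theorem 4.2]) *Let $G_0\in\Psi_T(b_0)$ have dual objective $y_0$. Suppose that $\Psi_T$ is lower semicontinuous on $V$ and tangentially regular at $(b_0,G_0)$, and that $T\Psi_T$ is continuously Fréchet differentiable at $b_0$. Then $\Upsilon_T$ is lower semicontinuous at $b_0$ and tangentially regular at $(b_0,y_0)$, and*
$$C\Upsilon_T(b_0,y_0)(z)=-G_0(z)-\pi\,C\Psi_T(b_0,G_0)(z)(b_0)\qquad(z\in Z). \tag{3}$$

We need an explicit description of $\Psi_T$. Formula (4) below is a variant of the one in the proof of [5, Theorem 4.1].

**Lemma 2.1** *Let $U\subset V$ be open, and suppose that $\Upsilon_T(b)\neq\emptyset$ for every $b\in U$.*

(i) *For $b\in U$ we have $T\Psi_T(b)=-\partial_bv(T,b)$, where $\partial_b$ is the convex subdifferential, and*
$$\Psi_T(b)=\{G:\ TG\in-\partial_bv(T,b),\ \pi G(b)\in-\pi\Upsilon_T(b)\}.$$

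(ii) *If $T\Psi_T$ and $\Upsilon_T$ are single-valued and continuous on $U$, then $\Psi_T$ is lower semicontinuous on $U$. If they are also $C^1$ and $Z=\mathbb R^m$, then $\Psi_T$ is tangentially regular at every point of its graph over $U$.*

*Proof* For $L\ge0$, exchanging two infima gives
$$\varphi(T,L)-L(b)=\inf_{c\in Z}\{v(T,c)+L(c-b)\}\le v(T,b).$$
Subgradients of $v(T,\cdot)$ are non-positive, so the multipliers are exactly the elements of $-\partial_bv(T,b)$. Applying $T$ and $\pi$, we see that (2) equals $y\in\Upsilon_T(b)$ if and only if $TG$ is a multiplier and $\pi G(b)=-\pi y$. Such a $G$ is dual optimal by the inequality above. This proves the formula for $\Psi_T(b)$.

For arbitrary $L\in Z^*$, $y\in Y$ and $G_0\in\mathfrak L(Z,Y)$, the operator
$$G:=\widehat T^{-1}L+\pi G_0-\big(\pi G_0(b)+\pi y\big)\frac{\langle b,\cdot\rangle}{|b|^2} \tag{4}$$
satisfies $TG=L$ and $\pi G(b)=-\pi y$. This completes (i).

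If $G_0\in\Psi_T(b_0)$, then (4) with $L=T\Psi_T(b)$ and $y=\Upsilon_T(b)$ is a continuous selection of $\Psi_T$ through $(b_0,G_0)$. Hence $\Psi_T$ is lower semicontinuous. Finally, its graph over $U$ is the zero set of
$$(b,G)\mapsto\big(TG-T\Psi_T(b),\ \pi G(b)+\pi\Upsilon_T(b)\big)\in Z^*\times\operatorname{Ker}T.$$
By (4), the partial derivative in $G$ is surjective. In the $C^1$ case the graph is therefore a $C^1$ submanifold, and both cones equal its tangent space. $\square$

The class $C^{l,\alpha}$, with $0<\alpha\le1$, consists of the $C^l$ maps whose derivatives of order $l$ are locally $\alpha$-Hölder. For a function $w$ on $Z$ we write
$$\|w\|_l:=\max_{0\le i\le l}\ \sup_{b}\|D^iw(b)\|,$$
using operator norms. For a function of $(t,b)$, the symbol $\nabla$ denotes the gradient in $b$.

We use two classical results. By Alexandrov's theorem, a finite concave function on an open convex subset of $\mathbb R^p$ has a second-order Taylor expansion almost everywhere [22, Theorem 13.51]. By Azuma's inequality [20], a martingale with $S_0=0$ and $|S_{i+1}-S_i|\le C$ satisfies $\mathbb P(S_n\le-a)\le e^{-a^2/(2nC^2)}$ for $a>0$.

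## 3 Regularity of Mixed Derivatives under Convexity in One Variable

We begin above the threshold. The following result requires no uniformity in $T$.

**Theorem 3.1** *Let $O\subset\mathbb R^p$ be open and convex, let $V\subset\mathbb R^m$ be open, and let $v:O\times V\to\mathbb R$ be concave in the first variable and continuous in the second. There is a null set $\mathcal N\subset O$ with the following property.*

*Let $T\in O\setminus\mathcal N$, let $U\subset V$ be open, and suppose that $v(T,\cdot)\in C^{m+2k,\alpha}(U)$ for some integer $k\ge1$ and some $\alpha>0$. Then $v(\cdot,b)$ is differentiable at $T$ for every $b\in U$, and its gradient at $T$ is a $C^k$ function of $b\in U$.*

*Proof* Fix a closed cube $Q\subset V$ with rational vertices, integers $k,N\ge1$ and a rational $\alpha\in(0,1)$. Put $s:=m+2k+\alpha$, and write $C^s(Q)$ for the Banach space $C^{m+2k,\alpha}(Q)$. For all sufficiently small $r>0$ and all $w\in C^s(Q)$,
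$$\|w\|_{C^k(Q)}\le C\big(r^{-m-k}\|w\|_{L^1(Q)}+r^{s-k}\|w\|_{C^s(Q)}\big). \tag{5}$$
Indeed, each $b\in Q$ lies in a subcube of side $r$. On that subcube, $w$ differs from its Taylor polynomial of degree $m+2k$ at $b$ by at most $Cr^s\|w\|_{C^s}$. Rescaling and using the equivalence of norms on polynomials, we get
$$r^{i}\|D^iw(b)\|\le C(r^{-m}\|w\|_{L^1}+r^s\|w\|_{C^s})\qquad(i\le k),$$
which gives (5).

Define
$$E:=\{T\in O:\|v(T,\cdot)\|_{C^s(Q)}\le N\},\qquad \Phi(T):=\int_Qv(T,b)\,db.$$
The set $E$ is closed in $O$, by the Arzelà–Ascoli theorem and the continuity of each $v(\cdot,b)$. The function $\Phi$ is concave.

Call $T\in E$ *good* if $\Phi$ has a second-order expansion at $T$ and, for each coordinate vector $e$ of $\mathbb R^p$, the set $\{h\in\mathbb R:T+he\in E\}$ has density one at $0$. Almost every point of $E$ is good, by Alexandrov's theorem, the Lebesgue density theorem on lines and Fubini's theorem. Let $\mathcal N$ collect the points of $E$ that are not good, over the countably many choices of $(Q,k,N,\alpha)$.

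Now let $T$ and $U$ be as in the statement, and let $Q\subset U$ be a rational cube. After decreasing $\alpha$ and choosing $N$ large, $T$ is a good point of the corresponding set $E$. Fix a coordinate vector $e$. For large $j$ there is $h_j$ with $(-1)^jh_j\in[2^{-j},2^{1-j}]$ and $T+h_je\in E$. Put
$$\Delta_j(b):=\frac{v(T+h_je,b)-v(T,b)}{h_j}.$$
Then $\|\Delta_j\|_{C^s(Q)}\le2^{j+1}N$. By concavity, $\Delta_j-\Delta_{j+1}$ has constant sign on $Q$. Hence
$$\|\Delta_j-\Delta_{j+1}\|_{L^1(Q)}=\left|\frac{\Phi(T+h_je)-\Phi(T)}{h_j}-\frac{\Phi(T+h_{j+1}e)-\Phi(T)}{h_{j+1}}\right|=O(2^{-j}).$$
Taking $r=2^{-2j/(s+m)}$ in (5), we obtain
$$\|\Delta_j-\Delta_{j+1}\|_{C^k(Q)}=O\big(2^{-j\alpha/(s+m)}\big).$$

Thus $\Delta_j$ converges in $C^k(Q)$. At each $b\in Q$, the even terms tend to the right partial derivative of $v(\cdot,b)$ along $e$, and the odd terms tend to the left one. So every partial derivative exists at $T$ and is $C^k$ in $b$. A concave function is differentiable wherever all its partial derivatives exist, and the result follows. $\square$

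For $k=1$ and $\alpha=0$, this argument only bounds the contribution of each scale by a constant. We shall make these contributions add up. The next lemma provides the pattern that will be repeated at every scale.

Fix $m\ge1$, and put $q:=m+4$ and $K:=3q^m$. Let $\beta$ be the density of a sum of $q$ independent uniform variables on $[0,1]$. This B-spline is $C^{m+2}$, takes values in $[0,1]$, is positive exactly on $(0,q)$, and equals $x^{q-1}/(q-1)!$ on $[0,1]$. For $x\in\mathbb R^m$ define
$$\rho(x):=\prod_{i=1}^m\beta(x_i),\qquad \rho_k(x):=K^m\rho(Kx-k),\qquad k\in\Gamma:=\{0,\dots,q(K-1)\}^m.$$
Splitting off the first base-$K$ digit of each uniform variable gives the refinement equation
$$\rho=\sum_{k\in\Gamma}\omega_k\rho_k,\qquad\omega_k>0,\quad\sum_{k\in\Gamma}\omega_k=1.$$
All these functions are probability densities supported in $[0,q]^m$.

**Lemma 3.1** *There are a partition of $[0,1)$ into fewer than $K^{m+1}$ half-open intervals of length at most $1/2$, called slots, and a map $\gamma:[0,1)\to\Gamma$ that is constant on each slot, with the following properties.*

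(i) *$\int_0^1\ell(s)\big(\rho_{\gamma(s)}(x)-\rho(x)\big)\,ds=0$ for every $x$ and every affine function $\ell$.*

(ii) *If $\Xi(s,x):=\int_0^s\big(\partial_1\rho_{\gamma(\sigma)}(x)-\partial_1\rho(x)\big)\,d\sigma$, then*
$$\kappa:=\int_0^1\!\!\int_{\mathbb R^m}\Xi(s,x)\,\rho_{\gamma(s)}(x)\,dx\,ds>0.$$

*Proof* Put $\Omega(k,l):=\int(\partial_1\rho_k)\rho_l$. Integration by parts shows that $\Omega$ is antisymmetric. Take
$$k_1:=(q-1)e_1,\qquad k_2:=0,\qquad k_3:=2qe_1.$$
The supports of $\rho_{k_1}$ and $\rho_{k_2}$ overlap where $q-1\le Kx_1\le q$, and $\partial_1\rho_{k_1}>0$ in the interior of the overlap. The support of $\rho_{k_3}$ meets neither of them. Therefore
$$\Omega(k_1,k_2)>0,\qquad\Omega(k_2,k_3)=\Omega(k_3,k_1)=0.$$

Choose $\delta>0$ with $3\delta<\min_k\omega_k$. Let $\omega_k':=\omega_k-3\delta$ for $k\in\{k_1,k_2,k_3\}$, and $\omega'_k:=\omega_k$ otherwise. From left to right, lay down three groups of slots:

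- one slot of length $\omega_k'/2$ with label $k$, for each $k\in\Gamma$;
- nine slots of length $\delta$ with labels $k_1,k_2,k_3,k_2,k_3,k_1,k_3,k_1,k_2$;
- the first group in reverse order.

Let $\gamma$ be the label. The number of slots is at most $2(qK)^m+9<3(qK)^m=K^{m+1}$.

In the central group, the three labels occupy the positions $\{1,6,8\}$, $\{2,4,9\}$ and $\{3,5,7\}$, each of mean $5$. Thus every set $\gamma^{-1}(k)$ has measure $\omega_k$ and barycentre $1/2$. The refinement equation now gives (i).

By (i) with $\ell(s)=s$, the term $\partial_1\rho$ in $\Xi$ contributes $-\frac12\int\rho\,\partial_1\rho=0$ to $\kappa$. Hence
$$\kappa=\iint_{\sigma<s}\Omega(\gamma(\sigma),\gamma(s))\,d\sigma\,ds.$$
Pairs with both points outside the central group cancel under $(\sigma,s)\mapsto(1-s,1-\sigma)$. Pairs with exactly one point outside it cancel when that point is reflected about $1/2$. Inside the central group, $k_1$ precedes $k_2$ in five of the nine pairs of their slots. The same is true of $(k_2,k_3)$ and of $(k_3,k_1)$. Consequently
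$$\kappa=\delta^2\big(\Omega(k_1,k_2)+\Omega(k_2,k_3)+\Omega(k_3,k_1)\big)>0.\qquad\square$$

**Theorem 3.2** *For every $m\ge1$ and $M>0$ there is $u\in C^\infty(\mathbb R\times\mathbb R^m)$, periodic in $t$ and vanishing for $|b|\ge1$, such that, for every $t\in\mathbb R$,*
$$\partial_t^2u(t,\cdot)\ge-1,\qquad\|u(t,\cdot)\|_{m+2}\le1,\qquad\max_b|\nabla\partial_tu(t,b)|\ge M.$$

*Proof* We use $n$ scales, with $n$ large. The positive constants $c$ and $C$ depend only on $m$ and on the pattern fixed in Lemma 3.1.

*Step 1: cells.* Put $\tau_j:=K^{-j(m+1)}$. A cell of generation $j$ will be a half-open interval $I\subset[0,1)$, closed on the left, with $|I|\le\tau_j$. It carries a point $c_I\in\mathbb R^m$ and the density
$$\rho_I(b):=K^{jm}\rho\big(K^j(b-c_I)\big).$$
The only cell of generation $0$ is $[0,1)$, with $c_I=0$.

Let $I$ be a cell of generation $j$ with left endpoint $a_I$. For each slot $J$, with label $k$, divide $a_I+|I|J$ into the least possible number of equal parts of length at most $\tau_{j+1}$. These parts are the children of $I$, and they carry the point $c_I+K^{-j-1}k$. For such a child $I'$,
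$$\rho_{I'}(b)=K^{jm}\rho_k\big(K^j(b-c_I)\big),\qquad\operatorname{supp}\rho_{I'}\subset\operatorname{supp}\rho_I,\qquad|I'|\le|I|/2.$$
The number of children is at most $\sum_J(1+K^{m+1}|J|)\le2K^{m+1}$.

For $(t,b)\in[0,1)\times\mathbb R^m$, let $I$ be the cell of generation $j$ that contains $t$, and put
$$s_j:=\frac{t-a_I}{|I|},\qquad x_j:=K^j(b-c_I),\qquad\theta_j:=\frac{|I|}{\tau_j}\in(0,1],\qquad\mu_j(t,b):=\rho_I(b).$$
Applying Lemma 3.1(i) in successive generations, we obtain
$$\int_I\ell(t)\mu_n(t,b)\,dt=\rho_I(b)\int_I\ell(t)\,dt \tag{6}$$
for every cell $I$ of generation at most $n$, every $b$ and every affine $\ell$.

*Step 2: a function with $n$ scales.* Let
$$H(s,x):=\int_0^s(s-\sigma)\big(\rho_{\gamma(\sigma)}(x)-\rho(x)\big)\,d\sigma.$$
By Lemma 3.1(i), both $H$ and $\partial_sH$ vanish at $s=0$ and at $s=1$. Define
$$w_j(t,b):=(\theta_j\tau_j)^2K^{jm}H(s_j,x_j),\qquad U_n:=\sum_{j<n}w_j,$$
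and extend these functions with period $1$ in $t$. They are supported in $\mathbb R\times[0,q]^m$.

The boundary values of $H$ show that $w_j$ is $C^1$, that $\partial_tw_j$ is Lipschitz, and that $\partial_{b_1}\partial_tw_j$ is continuous. Outside finitely many $t$ in each period, $\partial_t^2w_j=\mu_{j+1}-\mu_j$. Moreover,
$$\|w_j(t,\cdot)\|_{m+2}\le C\tau_j^2K^{jm}K^{j(m+2)}=C.$$
Since $\tau_jK^{j(m+1)}=1$, it follows that
$$\partial_t^2U_n=\mu_n-\rho\ge-1,\qquad\|U_n(t,\cdot)\|_{m+2}\le Cn,\qquad\partial_{b_1}\partial_tU_n=\sum_{j<n}\chi_j, \tag{7}$$
where $\chi_j:=\theta_j\,\Xi(s_j,x_j)$ and the first relation holds in the sense of distributions.

*Step 3: the mixed derivative is large for most $t$.* Give $[0,1)\times\mathbb R^m$ the probability density $\mu_n$, so that $t$ is uniformly distributed. Let $\mathcal F_i$ be the $\sigma$-algebra generated by the cell of generation $i$ that contains $t$.

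For fixed $b$, the function $\chi_j$ is affine in $t$ on each cell of generation $j+1$. By (6), we may therefore replace $\mu_n$ by $\mu_{j+1}$ when integrating $\chi_j$ over a cell of generation $j$. Changing variables to $(s_j,x_j)$ gives
$$\mathbb E[\chi_j\mid\mathcal F_j]=\kappa\theta_j\qquad(j<n). \tag{8}$$

Let $I$ be a cell of generation $i$, where $j\le i\le n$. The conditional law given $t\in I$ is carried by $I\times\operatorname{supp}\rho_I$. On this set $\theta_j$ is constant, $s_j$ varies by at most $2^{j-i}$, and $x_j$ varies by at most $CK^{j-i}$. Since $\Xi$ is Lipschitz,
$$\operatorname{osc}\big(\chi_j;\ I\times\operatorname{supp}\rho_I\big)\le C2^{j-i}. \tag{9}$$

Put $S:=\sum_{j<n}(\chi_j-\kappa\theta_j)$ and $S_i:=\mathbb E[S\mid\mathcal F_i]$. By (8), and because $\theta_j$ is $\mathcal F_j$-measurable, we have $S_0=0$ and
$$S_{i+1}-S_i=\sum_{j\le i}\big(\mathbb E[\chi_j\mid\mathcal F_{i+1}]-\mathbb E[\chi_j\mid\mathcal F_i]\big).$$
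Summing the bounds (9) yields
$$|S_{i+1}-S_i|\le C,\qquad\text{and}\qquad|S-S_n|\le C\ \text{ wherever }\mu_n>0. \tag{10}$$

We also need a lower bound for $\sum\theta_j$. Let $J_j$ be the slot that contains $s_j$, and put $\zeta_j:=\log(K^{m+1}|J_j|)$. This variable is bounded and $\mathcal F_{j+1}$-measurable, and
$$\mathbb E[\zeta_j\mid\mathcal F_j]=\nu:=\log K^{m+1}+\sum_J|J|\log|J|.$$
The entropy of a partition is at most the logarithm of its number of parts, so $\nu>0$.

Put $\lambda:=1/(2\log(2K^{m+1}))$. We claim that
$$\zeta_j\le\log\theta_{j+1}-\log\theta_j+\theta_{j+1}/\lambda.$$
If the interval corresponding to $J_j$ was left in one piece, then $\zeta_j=\log\theta_{j+1}-\log\theta_j$. Otherwise $\theta_{j+1}>1/2$, and the right-hand side is at least $\log K^{m+1}\ge\zeta_j$. This proves the claim. Summing it and using $\theta_n\le1=\theta_0$, we get
$$\sum_{j<n}\theta_j\ge\lambda\sum_{j<n}\zeta_j. \tag{11}$$

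The martingale $\widetilde S_i:=S_i+\kappa\lambda\sum_{j<i}(\zeta_j-\nu)$ starts at $0$ and has increments bounded by $C$. By (7), (10) and (11),
$$\partial_{b_1}\partial_tU_n\ge\widetilde S_n+\kappa\lambda\nu n-C\qquad\text{wherever }\mu_n>0.$$
Let $B_n\subset[0,1)$ be the set where $\widetilde S_n\le-\kappa\lambda\nu n/2$. It is a union of cells of generation $n$. Azuma's inequality gives $|B_n|\le e^{-c_0n}$, with $c_0>0$ independent of $n$. For large $n$ we conclude that
$$\max_b\partial_{b_1}\partial_tU_n(t,b)\ge cn\qquad(t\in[0,1)\setminus B_n). \tag{12}$$

*Step 4: from most $t$ to every $t$.* Fix an integer $P$ with $c_0(P-1)>\log(2K^{m+1})$. Choose $\sigma_1,\dots,\sigma_P$ independently and uniformly in $\mathbb R/\mathbb Z$.

Suppose that the sets $B_n+\sigma_i$ have a common point. Move it to the left until it first reaches a left endpoint of one of the $P$ translated cells that contain it. We find an index $i$ and a cell $I$ of generation $n$ such that $a_I+\sigma_i\in B_n+\sigma_l$ for all $l\ne i$. The probability of this event is at most
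$$P\,(2K^{m+1})^n\,e^{-c_0n(P-1)},$$
which tends to $0$. For large $n$ we may thus fix translates with empty intersection. Put
$$\widetilde U(t,b):=\sum_{i=1}^PU_n(t-\sigma_i,\ b-2qie_1).$$
The summands have disjoint supports. By (7) and (12), $\partial_t^2\widetilde U\ge-1$ and, for every $t$,
$$\|\widetilde U(t,\cdot)\|_{m+2}\le Cn,\qquad\max_b\partial_{b_1}\partial_t\widetilde U(t,b)\ge cn.$$
Also, $\widetilde U$ vanishes for $|b|\ge R/2$, where $R\ge1$ is independent of $n$.

*Step 5: rescaling.* Let $a:=(CR^{m+2}n)^{1/2}$ and $\widetilde u(t,b):=a^{-2}\widetilde U(at,Rb)$. Then $\partial_t^2\widetilde u\ge-1$ and, for every $t$,
$$\|\widetilde u(t,\cdot)\|_{m+2}\le1,\qquad\max_b\partial_{b_1}\partial_t\widetilde u(t,b)\ge cRn/a.$$
The last bound is a fixed positive multiple of $\sqrt n$, so it exceeds $M+1$ for large $n$.

Finally, convolve $\widetilde u$ in $(t,b)$ with a smooth probability density of small support. The periodicity and the first two bounds are preserved, and the result vanishes for $|b|\ge1$. Since $\partial_{b_1}\partial_t\widetilde u$ is uniformly continuous, it changes by less than $1$ if the support is small enough. $\square$

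Large slopes alone do not make a circatangent cone trivial. We next arrange for prescribed slopes to occur near every point.

**Lemma 3.2** *Let $d\ge1$ and $\varepsilon,M>0$. There is $w\in C^\infty(\mathbb R\times\mathbb R^d)$, with each derivative bounded, such that:*

(i) *$\partial_t^2w\ge-\varepsilon$, $|\partial_tw|\le\varepsilon$, and $\|w(t,\cdot)\|_{d+2}\le\varepsilon$ for every $t$;*

(ii) *for every $(t,b)$ and every $\xi\in\mathbb R^d$ with $|\xi|\le M$, there is $b'$ with $|b'-b|\le\varepsilon$ and $|\nabla\partial_tw(t,b')-\xi|\le\varepsilon$.*

*Proof* Let $R_1,\dots,R_N$ be an $(\varepsilon/M)$-net of the orthogonal group of $\mathbb R^d$. Tile $\mathbb R^d$ by cubes of diameter $\varepsilon$. In the interior of each cube place the same configuration of $N$ disjoint closed balls, of a common radius $r\le1$.

Put $\eta:=\varepsilon r^{d+2}/3$, and take $u$ from Theorem 3.2 in dimension $d$, with $Mr/\eta$ in place of $M$. On the $i$-th ball of each cube, with centre $c$, define
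$$w(t,b):=\eta\,u\big(t,R_i^{-1}(b-c)/r\big).$$
Put $w:=0$ elsewhere. From $|u|\le1$ and $u(t\pm1,b)\ge u(t,b)\pm\partial_tu(t,b)-\frac12$ we get $|\partial_tu|\le5/2$. Now (i) follows.

Given $t$ and $\xi$, the intermediate value theorem provides $x$ in the closed unit ball such that $\xi':=(\eta/r)\nabla\partial_tu(t,x)$ has norm $|\xi|$. Choose $i$ with $|R_i\xi'-\xi|\le\varepsilon$. Let $c$ be the centre of the $i$-th ball in a cube that contains $b$. Then $b':=c+rR_ix$ satisfies (ii). $\square$

**Theorem 3.3** *Let $Z$ be $\mathbb R^m$ or $\ell_2$, and let $0<\varepsilon\le1$. There is a $C^1$ function $u:\mathbb R\times Z\to\mathbb R$ such that:*

(i) *$t\mapsto u(t,b)+\varepsilon t^2/2$ is convex for every $b$, and $\|u(t,\cdot)\|_2\le\varepsilon$ for every $t$;*

(ii) *if $Z=\mathbb R^m$, each $u(t,\cdot)$ is $C^{m+2}$ with $\|u(t,\cdot)\|_{m+2}\le\varepsilon$; if $Z=\ell_2$, each $u(t,\cdot)$ is $C^\infty$, and $\sup_t\|u(t,\cdot)\|_l<\infty$ for every $l$;*

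(iii) *for every $t$, the circatangent cone to the graph of $\partial_tu(t,\cdot)$ is $\{0\}$ at every point.*

*Proof* Put $d_i:=m$ if $Z=\mathbb R^m$, and $d_i:=i$ if $Z=\ell_2$. We regard functions on $\mathbb R^{d_i}$ as functions of the first $d_i$ coordinates of $Z$. Choose $\xi_i\in\{0,e_1,\dots,e_{d_i}\}$ so that $0$ and each basis vector of $Z$ occur infinitely often.

Start with $h_0:=0$ and $A_0:=1$. At stage $i\ge1$, let $w_i$ be given by Lemma 3.2 in dimension $d_i$, with parameters
$$\varepsilon_i:=\varepsilon4^{-i}/A_{i-1},\qquad M_i:=A_{i-1}+1.$$
Put $h_i:=h_{i-1}+\partial_tw_i$, and choose $A_i\ge A_{i-1}$ with $\sup_t\|h_i(t,\cdot)\|_2\le A_i$.

Let $u:=\sum_iw_i$. This series and the series of first derivatives converge uniformly, so $u$ is $C^1$ and $h:=\partial_tu=\lim h_i$. Since $\sum\varepsilon_i\le\varepsilon$, we obtain (i) and the first part of (ii). If $Z=\ell_2$, then $\|w_i(t,\cdot)\|_l\le\varepsilon_i$ for $i\ge l$, and the remaining terms have bounded derivatives. This gives the second part of (ii).

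To prove (iii), fix $(t,b)$. Apply Lemma 3.2(ii) to $w_i$ and the vector $\xi_i-\nabla h_{i-1}(t,b)$, which lies in $\mathbb R^{d_i}$ and has norm at most $M_i$. We obtain $b_i\in Z$ with $|b_i-b|\le\varepsilon_i$ and
$$|\nabla h_i(t,b_i)-\xi_i|\le\varepsilon_i+A_{i-1}\varepsilon_i\le2\cdot4^{-i}.$$
Put $r_i:=2^{-i}/A_i$. Then $|h-h_i|\le\sum_{l>i}\varepsilon_l\le2^{-i}r_i$. Taylor's formula for $h_i$ now gives, for every $y\in Z$,
$$\left|\frac{h(t,b_i+r_iy)-h(t,b_i)}{r_i}-\langle\xi_i,y\rangle\right|\le2^{1-i}+2\cdot4^{-i}|y|+2^{-i-1}|y|^2. \tag{13}$$

Let $(y,\eta)$ belong to the circatangent cone at $(b,h(t,b))$. Apply its definition to the base points $(b_i,h(t,b_i))$ and the steps $r_i$. There are $y_i\to y$ such that
$$\frac{h(t,b_i+r_iy_i)-h(t,b_i)}{r_i}\to\eta.$$
By (13), $\langle\xi_i,y\rangle\to\eta$. The indices with $\xi_i=0$ give $\eta=0$. The remaining indices then show that every coordinate of $y$ vanishes. $\square$

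## 4 Sensitivity Analysis

We first show that a sufficiently smooth multiplier makes the other assumptions of Theorem 2.1 redundant for almost every weight. No smoothness or strict convexity of the data is required.

**Theorem 4.1** *Let $Z=\mathbb R^m$, and let $O$ be an open convex set of weights such that $\Upsilon_T(b)\ne\emptyset$ for all $(T,b)\in O\times V$. There is a null set $\mathcal N\subset O$ with the following property. Let $T\in O\setminus\mathcal N$, and let $U\subset V$ be an open set on which $T\Psi_T$ is single-valued and $C^{m+1,\alpha}$ for some $\alpha>0$. Then:*

(i) *$\Upsilon_T$ is single-valued and $C^1$ on $U$;*

(ii) *$\Psi_T$ is lower semicontinuous on $U$ and tangentially regular at every point of its graph over $U$, and (3) holds at all these points.*

*If $T\Psi_T$ is $C^{m+2k-1,\alpha}$ on $U$ for an integer $k\ge1$, then $\Upsilon_T$ is $C^k$ on $U$.*

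*Proof* The function $v$ is finite on $O\times V$. It is concave in $T$ and convex, hence continuous, in $b$. Let $\mathcal N$ be given by Theorem 3.1.

Suppose that $T\in O\setminus\mathcal N$ and that $T\Psi_T$ is single-valued and $C^{m+2k-1,\alpha}$ on $U$. By Lemma 2.1(i), $v(T,\cdot)$ is differentiable on $U$ with derivative $-T\Psi_T$, so it is $C^{m+2k,\alpha}$. If $y\in\Upsilon_T(b)$, then $v(T',b)\le T'y$ for all $T'\in O$, with equality at $T'=T$. Thus $y$ is a supergradient of $v(\cdot,b)$ at $T$. By Theorem 3.1, it is unique and is a $C^k$ function of $b\in U$.

This proves (i) and the last assertion. Part (ii) follows from Lemma 2.1(ii) and from Theorem 2.1, applied on balls contained in $U$. $\square$

The exceptional set cannot be omitted, even when the multiplier is linear. The following example uses the lifting idea of [10].

**Example 4.1** Let $Z=\mathbb R$ and $V=(-2,-1)$, and let $h:[-2,-1]\to\mathbb R$ be continuous and nowhere differentiable. Put
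$$D:=\operatorname{conv}\{(z,h(z),z^2):z\in[-2,-1]\},\qquad g(x):=x_1,\qquad f(x):=(x_3+x_2,\ x_3-x_2).$$
For $T=(\frac12,\frac12)$ we have $T\Psi_T(b)=-2b$, while $\Upsilon_T$ is nowhere differentiable.

*Proof* The set $D$ is compact, so optimal solutions exist for every weight. A feasible point satisfies $Tf(x)=x_3\ge x_1^2\ge b^2$. By the strict convexity of $z^2$, equality holds throughout only at $x=(b,h(b),b^2)$. Hence $v(T,b)=b^2$ and $\Upsilon_T(b)=(b^2+h(b),\,b^2-h(b))$. $\square$

We now show that, when the Hölder exponent is dropped, every weight can be exceptional. We consider two settings:

- $Z=\mathbb R^m$, $Z_+=\mathbb R^m_+$ and $e:=(1,\dots,1)$;
- $Z=\ell_2$, $Z_+=\{z:z_1\ge(\sum_{i\ge2}z_i^2)^{1/2}\}$ and $e:=e_1$.

In both, $\langle z,z'\rangle\ge0$ for $z,z'\in Z_+$, and $Z_+$ contains the closed ball of radius $1/2$ about $e$. We take $V:=-e-\operatorname{int}Z_+$, which is $(-\infty,-1)^m$ in the first setting.

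**Theorem 4.2** *In either setting, let $D=X=Z\times\mathbb R$ and $g(z,s):=z$. There is a convex $C^1$ map $f:X\to\mathbb R^2$ such that the following statements hold for every weight $T$.*

(i) *For each $b\in V$, Problem (1) has exactly one $T$-optimal solution, and this solution depends continuously on $b$. The map $\Psi_T$ is lower semicontinuous on $V$.*

(ii) *The multiplier $T\Psi_T$ is single-valued on $V$. It is $C^{m+1}$ if $Z=\mathbb R^m$, and $C^\infty$ if $Z=\ell_2$.*

(iii) *For every $b\in V$,*
$$\operatorname{Graph}C\Upsilon_T\big(b,\Upsilon_T(b)\big)=\{(0,0)\}.$$

(iv) *Neither $\Upsilon_T$ nor $\Psi_T$ is tangentially regular at any point of its graph.*

*Proof* Take $u$ from Theorem 3.3 with $\varepsilon\le1/2$, and put
$$\bar v(t,z):=\tfrac12|z|^2-\tfrac12t^2-u(t,z).$$
This function is $C^1$. It is strongly convex in $z$ and strongly concave in $t$, with modulus $1/2$ in both cases. Define
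$$F(z,s):=\max_{\tau\in\mathbb R}\{\bar v(\tau,z)-\tau s\},\qquad f(z,s):=\big(F(z,s)+s,\ F(z,s)\big).$$

The function $F$ is finite and convex. The maximum is attained at the unique solution $\tau(z,s)$ of $\partial_t\bar v(\tau,z)=s$. This solution is continuous in $(z,s)$, because $\partial_t\bar v$ is continuous and strictly decreasing in $t$. Hence
$$(z,s)\mapsto\big(\nabla\bar v(\tau(z,s),z),\ -\tau(z,s)\big)$$
is a continuous selection of the subdifferential of $F$. Therefore $F$ is $C^1$.

Multiplying $T$ by a positive constant changes neither $\Upsilon_T$ nor $\Psi_T$. So we may assume that $T=(t,1-t)$ with $0<t<1$. Then
$$Tf(z,s)=F(z,s)+ts\ge\bar v(t,z),$$
with equality if and only if $s=\partial_t\bar v(t,z)$. For $b\in V$,
$$-\nabla\bar v(t,b)=(-b-e)+\big(e+\nabla u(t,b)\big)\in Z_+.$$
Thus $z\le b$ implies
$$\bar v(t,z)\ge\bar v(t,b)+\langle-\nabla\bar v(t,b),\,b-z\rangle+\tfrac14|z-b|^2\ge\bar v(t,b)+\tfrac14|z-b|^2.$$

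It follows that the only $T$-optimal solution is $(b,\partial_t\bar v(t,b))$, and that $v(T,b)=\bar v(t,b)$ on $V$. By Lemma 2.1(i),
$$T\Psi_T(b)=-b+\nabla u(t,b). \tag{14}$$
Statements (i) and (ii) now follow from Lemma 2.1(ii) and Theorem 3.3(ii).

Write $\Upsilon_T=(\Upsilon^1,\Upsilon^2)$. This map is continuous, and
$$\Upsilon^2(b)-\Upsilon^1(b)=t+\partial_tu(t,b),\qquad T\Upsilon_T(b)=\bar v(t,b). \tag{15}$$
Let $(y,\eta)\in Z\times\mathbb R^2$ belong to the circatangent cone to $\operatorname{Graph}\Upsilon_T$ at $(b,\Upsilon_T(b))$. By continuity, every sequence $b_i\to b$ gives base points of this graph that converge to $(b,\Upsilon_T(b))$. The first identity in (15) therefore shows that $(y,\eta_2-\eta_1)$ is circatangent to the graph of $\partial_tu(t,\cdot)$. By Theorem 3.3(iii), $y=0$ and $\eta_1=\eta_2$. The second identity in (15) gives $T\eta=\langle\nabla\bar v(t,b),y\rangle=0$. Hence $\eta=0$, which proves (iii).

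As $r\to0^+$, the non-zero vectors $(re_1,\Upsilon_T(b+re_1)-\Upsilon_T(b))$ tend to $0$ inside a three-dimensional space. Their normalizations have a cluster point, so the contingent cone is not $\{0\}$. Thus $\Upsilon_T$ is nowhere tangentially regular. By (i), (ii) and Theorem 2.1, neither is $\Psi_T$. $\square$

For real $s\ge1$, let $C^s$ have its usual meaning if $s$ is an integer, and let it mean $C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$ otherwise.

**Corollary 4.1** *Fix $m\ge1$ and $s\ge1$. Consider the programs (1) with $Z=\mathbb R^m$ such that, for every weight $T$, optimal solutions exist for all $b\in V$ and $T\Psi_T$ is single-valued and $C^s$ on $V$. The following are equivalent.*

(a) *In each such program, $\Upsilon_T$ is tangentially regular at some point, for some $T$.*

(b) *In each such program, $\Upsilon_T$ is single-valued and $C^1$ on $V$, for almost every $T$.*

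(c) *$s>m+1$.*

*Proof* Theorem 4.1 shows that (c) implies (b), and (b) clearly implies (a). If $s\le m+1$, the program of Theorem 4.2 violates (a). $\square$

**Remark 4.1** The counterexample can be taken arbitrarily close to a strongly convex quadratic program. Indeed, $|F(z,s)-\frac12(|z|^2+s^2)|\le\varepsilon$ everywhere. For $Z=\mathbb R^m$, formula (14) shows that the multiplier differs from $b\mapsto-b$ by at most $\varepsilon$ in the norm $\|\cdot\|_{m+1}$, uniformly over the weights $(t,1-t)$.

**Remark 4.2** For $Z=\mathbb R^m$, the example separates the circatangent derivative from the contingent derivative used in [4]. The map $(t,b)\mapsto(-\partial_t\bar v,\nabla\bar v)$ is continuous and monotone on $\mathbb R^{m+1}$. Such maps are Fréchet differentiable almost everywhere, by Mignot's theorem [23]. By (15), for almost every $(T,b)$ the contingent derivative of $\Upsilon_T$ is a linear map defined on all of $Z$. The circatangent derivative is nevertheless empty in every non-zero direction.

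## 5 Conclusions

We have determined how far smoothness of the multiplier can replace the assumptions on the dual solution map in [5], for real-valued scalarizations and finitely many objectives. In a solvable convex program with $m$ constraints, a $C^{m+1,\alpha}$ multiplier replaces them for almost every weight. A $C^{m+1}$ multiplier need not replace them for any weight, even with two $C^1$ objectives, linear constraints and unique optimal solutions. For right-hand sides in $\ell_2$, even $C^\infty$ multipliers are insufficient. At or below the threshold, a general circatangent sensitivity theory with variable weights, as proposed in [5], therefore needs additional hypotheses.

We have proved sharpness only for first derivatives of $\Upsilon_T$. We do not know whether $\alpha>0$ is needed in the last assertion of Theorem 4.1 for every $k\ge2$. It also remains to find exactly which moduli of continuity of the $(m+1)$-th derivative of the multiplier can replace the Hölder condition.
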